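# Sharp Fluctuation Bounds for the Halpern-Type Proximal Point Algorithm with Harmonic Weights and Growing Steps in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-type proximal point algorithm for a solvable monotone mixed equilibrium problem in a Hadamard space is known to converge strongly when its steps $\lambda_n$ tend to infinity. We determine how far this can be strengthened to a uniform bound on the number of $\varepsilon$-fluctuations of the iterates. Throughout, the weights are $1/(n+1)$, the steps are nondecreasing, the resolvents are assumed to exist, and the initial data lie within distance one of a solution. First, a uniform bound exists for every $\varepsilon$ if and only if $\lambda_{2n}/\lambda_n$ is bounded. For such steps, the worst case over convex minimization problems has order $\varepsilon^{-2}$. Next, for mixed equilibrium problems and $\lambda_n=n^q$, $q>0$, the worst case has order $\varepsilon^{-\max\{2,q+1\}}$. Finally, rounding $n$ down to a power of two in these steps changes the order to $\varepsilon^{-\max\{3,q+1\}}$. The lower bounds come from explicit examples in Euclidean spaces, in general of unbounded dimension.

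## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $(X,d)$. Given $F:C\times C\to\mathbb R$ and $\Psi:C\to\mathbb R$, put $G(x,y)=F(x,y)+\Psi(y)-\Psi(x)$. The mixed equilibrium problem (MEP) is to
$$\text{find } p\in C \text{ such that } G(p,y)\ge0\quad \forall y\in C. \tag{1}$$
For $F\equiv0$ it is the minimization problem (MP) for $\Psi$, and for $\Psi\equiv0$ it is the equilibrium problem for $F$. The resolvent $z=J_\lambda x\in C$ of order $\lambda>0$ is defined by
$$2\lambda G(z,y)\ge d^2(z,x)+d^2(z,y)-d^2(x,y)\quad\forall y\in C. \tag{2}$$
For $u,x_1\in C$, the Halpern-type proximal point algorithm (PPA) is
$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)J_{\lambda_n}x_n. \tag{3}$$
In Hilbert spaces it is due to Kamimura and Takahashi [2] and Xu [3]. Izuchukwu et al. [1] treated it for MEPs in Hadamard spaces and obtained the following result.

**Theorem 1** ([1, Theorem 8(ii)]). *Let $\Psi$ be convex and lower semicontinuous. Let $F$ vanish on the diagonal, be monotone, be convex in its second variable, and satisfy the coercivity condition (A4) of [1, Theorem 4]. Suppose that the resolvents are defined on $C$ and that (1) is solvable. If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\lambda_n\to\infty$, then $\{x_n\}$ converges to the solution nearest to $u$.*

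The experiments in [1] use $\alpha_n=1/(n+1)$ and $\lambda_n=n+1$. We ask how much uniformity can be added to Theorem 1 for these weights.

A rate of convergence independent of the problem is impossible, since multiplying $F$ and $\Psi$ by a small constant delays convergence at will. What is available is a uniform rate of metastability, which bounds the time needed to find a prescribed long stretch on which the iterates are almost constant. Such rates were found in Hilbert spaces by Pinto [4] and by Leuştean and Pinto [5]. Sipoş [6] obtained one in Hadamard spaces, for steps bounded away from zero and for a class of mappings that includes the resolvents (2). See [7] for recent work on related iterations.

Between metastability and a rate of convergence lies a bound on the number of times that a sequence moves by at least $\varepsilon$; see Kohlenbach and Safarik [8] and Avigad and Rute [9]. The model result is the variational inequality of Jones, Ostrovskii and Rosenblatt [10]. It gives $O(\varepsilon^{-2})$ such fluctuations for the ergodic averages of a linear contraction of a Hilbert space, which are Halpern iterates of one fixed linear map. We know of no earlier result relating the fluctuations of (3) to the growth of its steps.

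Let $\mathcal N(\varepsilon)$ be the worst-case number of $\varepsilon$-fluctuations of (3) over MEPs, and let $\mathcal N_0(\varepsilon)$ be the worst case over MPs. The precise class of problems is given in Definition 3. Call a positive nondecreasing sequence $\{\lambda_n\}$ *doubling* if, for some $D$,
$$\lambda_{2n}\le D\lambda_n\quad\forall n\ge1. \tag{4}$$
Equivalently, there are $B\ge 1$ and $q\ge0$ such that
$$\lambda_n\le B(n/m)^q\lambda_m\quad\forall n\ge m\ge 1. \tag{5}$$
Call it *regular of order $q>0$* if
$$\lambda_{n+1}/\lambda_n=1+q/n+O(n^{-2}). \tag{6}$$
Then $\lambda_n/n^q$ has a positive limit, so (5) holds. Examples are $n^q$ and $(n+1)^q$. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\{\lambda_n\}$ and $q$, but not on the space or the problem. Our main result is the following.

**Theorem 2.** *Let $\alpha_n=1/(n+1)$ and let $\{\lambda_n\}$ be positive and nondecreasing. The following hold, with $\varepsilon\to0$ in (ii)–(iv).*

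*(i) If $\{\lambda_n\}$ is not doubling, then $\mathcal N(1/8)=\mathcal N_0(1/8)=\infty$.*

*(ii) If $\{\lambda_n\}$ is doubling, then $\mathcal N_0(\varepsilon)\asymp\varepsilon^{-2}$, and $\mathcal N(\varepsilon)\lesssim\varepsilon^{-\max\{3,q+1\}}$ for every $q$ as in (5).*

*(iii) If $\{\lambda_n\}$ is regular of order $q>0$, then $\mathcal N(\varepsilon)\asymp\varepsilon^{-\max\{2,q+1\}}$.*

*(iv) If $\lambda_n=2^{q\lfloor\log_2n\rfloor}$ with $q>0$, then $\mathcal N(\varepsilon)\asymp\varepsilon^{-\max\{3,q+1\}}$.*

By (i), uniform metastability cannot be upgraded to a uniform fluctuation bound under the hypotheses of Theorem 1 alone. By (ii) and (iii), MPs and MEPs have different worst cases for regular superlinear steps, although Theorem 1 does not distinguish between them. By (iii) and (iv), the exponent is not determined by the order of magnitude of the steps.

Section 2 collects definitions, and Section 3 compares the iterates with the resolvent curve. Section 4 proves the upper bounds. Section 5 constructs the examples and completes the proof of Theorem 2.

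## 2. Preliminaries

### 2.1. Geometry of Hadamard Spaces

A Hadamard space is a complete CAT(0) space. We write $tx\oplus(1-t)y$ for the point of the segment $[x,y]$ at distance $t\,d(x,y)$ from $y$.

**Definition 1** (see [11]). The *quasilinearization* is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$

It is symmetric, changes sign when an arrow is reversed, and is additive under concatenation of arrows. In this notation, (2) reads $\lambda G(z,y)\ge\langle\overrightarrow{zx},\overrightarrow{zy}\rangle$.

**Lemma 1.** *Let $a,b,x,y,z\in X$, $t\in[0,1]$ and $x_t=tx\oplus(1-t)z$. Then*

*(i) $d^2(x_t,y)\le t\,d^2(x,y)+(1-t)d^2(z,y)-t(1-t)d^2(x,z)$;*

*(ii) $d(x_t,\,ty\oplus(1-t)z)\le t\,d(x,y)$;*

*(iii) $|\langle\overrightarrow{ab},\overrightarrow{xy}\rangle|\le d(a,b)\,d(x,y)$;*

*(iv) $\langle\overrightarrow{zx_t},\overrightarrow{zy}\rangle\ge t\langle\overrightarrow{zx},\overrightarrow{zy}\rangle$;*

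*(v) $d^2(x,y)\le d^2(x,a)/(1-t)+d^2(a,y)/t$ if $0<t<1$.*

*Proof.* For (i) and (ii) see [12], and for (iii) see [11]. Part (iv) follows from (i) and $d(z,x_t)=t\,d(z,x)$. Part (v) follows from the triangle inequality and the convexity of the square. ∎

### 2.2. Notion of Fluctuation

**Definition 2** (see [8, 9]). A *system* is a finite family of pairs of indices $m_1<n_1\le m_2<n_2\le\cdots$. For a sequence $y=\{y_n\}$ in $X$, let $\mathrm{Fl}_\varepsilon(y)$ be the supremum of the number of pairs in a system with $d(y_{m_i},y_{n_i})\ge\varepsilon$ for all $i$. The *quadratic variation* $\mathrm{Var}(y)$ is the supremum of $\sum_id^2(y_{m_i},y_{n_i})$ over all systems.

Clearly $\mathrm{Fl}_\varepsilon(y)\le\mathrm{Var}(y)/\varepsilon^2$. From now on, $\alpha_n=1/(n+1)$ and $\{\lambda_n\}$ is positive and nondecreasing.

**Definition 3.** The data $(X,C,F,\Psi,u,x_1)$ are *admissible* if:

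- (H1) $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, and $F(x,\cdot)$ is convex, for all $x,y\in C$;
- (H2) $\Psi$ is convex and lower semicontinuous;
- (H3) inequality (2) has a solution $z\in C$ for all $x\in C$ and $\lambda>0$;
- (H4) $u,x_1\in C$, and (1) has a solution $p$ with $d(u,p)\le1$ and $d(x_1,p)\le1$.

We let $\mathcal N(\varepsilon)$ be the supremum of $\mathrm{Fl}_\varepsilon(\{x_n\})$ over all admissible data, and $\mathcal N_0(\varepsilon)$ the supremum over those with $F\equiv0$.

Condition (H3) is the standing assumption of [1, Sections 4 and 5]. The radius in (H4) is a normalization: dividing $d$ by $R$ and $F,\Psi$ by $R^2$ leaves the iterates unchanged. Our upper bounds need no coercivity, while our examples satisfy all the assumptions on $F$ and $\Psi$ in Theorem 1.

## 3. The Resolvent and the Resolvent Curve

In Sections 3 and 4 the data are admissible. Put
$$z(\mu)=J_\mu u,\qquad r(\mu)=d^2(u,z(\mu)).$$

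### 3.1. Basic Properties of the Resolvent

The next lemma is essentially known. Part (i) is in [1, Theorem 5], part (ii) is the usual resolvent identity (compare [6, 12]), and (7) is inequality (41) of [1]. Its negative term is discarded in [1] but is essential here.

**Lemma 2.** *(i) $J_\lambda$ is single valued and nonexpansive, and $J_\lambda p=p$.*

*(ii) If $z=J_\lambda x$ and $0<t\le1$, then $z=J_{t\lambda}(tx\oplus(1-t)z)$.*

*(iii) We have $r(\mu)+d^2(z(\mu),p)\le1$ and, for $\mu<\nu$,*
$$d^2(z(\mu),z(\nu))\le\frac{\nu-\mu}{\nu+\mu}\,\big(r(\nu)-r(\mu)\big). \tag{7}$$
*In particular, $r$ is nondecreasing.*

*Proof.* (i) Let $z,z'$ solve (2) for $x,x'$. Test each inequality at the other point and add. Monotonicity gives $d^2(z,z')\le\langle\overrightarrow{xx'},\overrightarrow{zz'}\rangle$, and Lemma 1(iii) applies. The equality $J_\lambda p=p$ follows from (1).

(ii) Inequality (2) is equivalent to
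$$2\lambda G(z,y)\ge d^2(x,z)-d^2(x,y)\quad\forall y\in C. \tag{8}$$
To recover (2), apply (8) at $sy\oplus(1-s)z$, use convexity and Lemma 1(i), divide by $s$, and let $s\downarrow0$. Now let $t<1$ and $x_t=tx\oplus(1-t)z$. Lemma 1(v) gives $d^2(x,y)\le(1-t)d^2(x,z)+d^2(x_t,y)/t$. Hence (8) yields $2t\lambda G(z,y)\ge d^2(x_t,z)-d^2(x_t,y)$, as required.

(iii) For the first claim, take $y=p$ in (2) and use $G(z(\mu),p)\le0$. For the second, write $\delta=d(z(\mu),z(\nu))$. By (2) and monotonicity,
$$\mu^{-1}\big(r(\mu)+\delta^2-r(\nu)\big)+\nu^{-1}\big(r(\nu)+\delta^2-r(\mu)\big)\le0,$$
which is (7). ∎

Define
$$\tau_n=n\lambda_n,\qquad z_n=z(\tau_n),\qquad T_ny=J_{\lambda_n}\Big(\tfrac1nu\oplus\tfrac{n-1}ny\Big).$$
By Lemmas 1 and 2, $T_n$ is $\frac{n-1}{n}$-Lipschitz, fixes $z_n$, and preserves the closed unit ball of $C$ about $p$. Put $v_1=z_1$ and $v_n=T_nv_{n-1}$. Thus $v_n=J_{\lambda_n}x_n$ when $x_1=u$.

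**Lemma 3.** *For $0<\varepsilon\le1$,*
$$\mathrm{Fl}_\varepsilon(\{x_n\})\le\mathrm{Fl}_{\varepsilon/2}(v)+16/\varepsilon,\qquad\mathrm{Var}(\{x_n\})\lesssim1+\mathrm{Var}(v).$$

*Proof.* Let $\{x_n'\}$ be generated by (3) from $x_1'=u$. Induction gives $d(x_n,x_n')\le2/n$. Also $d(x_n',v_{n-1})\le2/n$ for $n\ge2$, so $d(x_n,v_{n-1})\le4/n$. For the first claim, discard the pairs with $m_i<16/\varepsilon$. For the second, use $\sum n^{-2}<\infty$. ∎

### 3.2. Tracking of the Resolvent Curve

Here and in Section 4 we assume (4), so that $2\tau_n\le\tau_{2n}\le2D\tau_n$. Comparison with the resolvent curve goes back to Halpern [13]. The separation of long and short pairs below is borrowed from ergodic theory [9, 10].

For $k\ge0$, define the *block* $I_k=\{2^k,\dots,2^{k+1}\}$ and the numbers
$$\mu_k=\tfrac12\tau_{2^k},\qquad\nu_k=2\tau_{2^{k+1}},\qquad a_k=\big(r(\nu_k)-r(\mu_k)\big)^{1/2},\qquad b_k=\sum_{j=0}^k2^{j-k}a_j.$$
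Since $\nu_k\le\mu_{k+3}$ and $0\le r\le1$, we have $\sum a_k^2\le3$. Young's convolution inequality then gives
$$\sum_kb_k^2\le12. \tag{9}$$
For $m\ge0$, define the *restarted sequence* by $v^{(m)}_{2^m}=z_{2^m}$ and $v_n^{(m)}=T_nv_{n-1}^{(m)}$ for $n>2^m$. Then $v^{(0)}=v$. Call a pair of indices *short* if it lies in one block, and *long* otherwise.

**Lemma 4.** *Let $c_0=1+2\sqrt{\log(2D)}$, $k\ge m$ and $n\in I_k$.*

*(i) $d(v_n^{(m)},z(\mu))\le c_0b_k$ for all $\mu\in[\mu_k,\nu_k]$.*

*(ii) If $m\ge1$, then $d(v_n,v_n^{(m)})\le c_02^{m-k}b_{m-1}$.*

*(iii) Every system of long pairs satisfies $\sum_id^2(v_{m_i},v_{n_i})\lesssim1$.*

*Proof.* (i) By (7) and the Cauchy–Schwarz inequality,
$$\sum_{2^j\le i<2^{j+1}}d(z_i,z_{i+1})\le a_j\Big(\sum_{2^j\le i<2^{j+1}}\frac{\tau_{i+1}-\tau_i}{\tau_{i+1}}\Big)^{1/2}\le a_j\sqrt{\log(2D)}.$$
The numbers $e_i=d(v_i^{(m)},z_i)$ satisfy $e_{2^m}=0$ and $(i+1)e_{i+1}\le ie_i+i\,d(z_i,z_{i+1})$. Summation gives $e_n\le2\sqrt{\log(2D)}\,b_k$. Finally, $d(z_n,z(\mu))\le a_k\le b_k$ by (7).

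(ii) The Lipschitz bounds give $d(v_n,v_n^{(m)})\le(2^m/n)\,d(v_{2^m},z_{2^m})$. Since $2^m\in I_{m-1}$, part (i) for $v^{(0)}$ applies.

(iii) The integers $\lfloor\log_2m_i\rfloor$ are distinct, and so are the integers $\lfloor\log_2n_i\rfloor$. By (i) and (9), the sums of $d^2(v_{m_i},z_{m_i})$ and of $d^2(v_{n_i},z_{n_i})$ are each at most $12c_0^2$. By (7), $\sum_i d^2(z_{m_i},z_{n_i})\le1$. The triangle inequality finishes the proof. ∎

## 4. Upper Bounds

### 4.1. Mixed Equilibrium Problems

The sequence $v$ can have great length on a block because of fast oscillations of negligible amplitude. Restarting removes these, so we estimate the lengths of the restarted sequences.

Fix $m$ and write $w_n=v_n^{(m)}$. Put also $w_{2^m-1}=z_{2^m}$, so that $w_n=T_nw_{n-1}$ for all $n\ge2^m$. Let
$$s_n=d(w_{n-1},w_n),\qquad\sigma_n=\frac{(n-1)s_n}{\lambda_n},\qquad Q_n=d^2(u,w_n),\qquad\omega_n=\frac{n^2}{\lambda_{n+1}}\Big(\frac1{\tau_n}-\frac1{\tau_{n+1}}\Big).$$
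Note that $\sigma_{2^m}=0$, $Q_n\le4$ and $\omega_n>0$.

**Lemma 5.** *For $n\ge2^m$ and $\mu>0$,*
$$\sigma_{n+1}^2\le\sigma_n\sigma_{n+1}+\omega_n\langle\overrightarrow{uw_n},\overrightarrow{w_nw_{n+1}}\rangle, \tag{10}$$
$$(1-\tau_n/\mu)\big(Q_n-r(\mu)\big)\le2\lambda_n\sigma_n\,d(w_n,z(\mu)). \tag{11}$$

*Proof.* Write $w=w_n$, $w'=w_{n+1}$, $t=n/(n+1)$, and
$$x=\tfrac1nu\oplus\tfrac{n-1}nw_{n-1},\qquad\hat x=\tfrac1nu\oplus\tfrac{n-1}nw,$$
$$\tilde x=tx\oplus(1-t)w,\qquad x'=t\hat x\oplus(1-t)w=\tfrac1{n+1}u\oplus\tfrac n{n+1}w.$$
By Lemma 1(ii), $d(x,\hat x)\le\frac{n-1}ns_n$ and $d(\tilde x,x')\le\frac{n-1}{n+1}s_n$. We have $w'=J_{\tau_{n+1}/(n+1)}x'$ and, by Lemma 2(ii), $w=J_{\tau_n/(n+1)}\tilde x$. Hence (2) and monotonicity give
$$\tau_n^{-1}\langle\overrightarrow{w\tilde x},\overrightarrow{ww'}\rangle+\tau_{n+1}^{-1}\langle\overrightarrow{w'x'},\overrightarrow{w'w}\rangle\le0.$$
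Put $H=\langle\overrightarrow{wx'},\overrightarrow{ww'}\rangle$. The first bracket is at least $H-\frac{n-1}{n+1}s_ns_{n+1}$, and the second equals $s_{n+1}^2-H$. Therefore
$$\frac{s_{n+1}^2}{\tau_{n+1}}\le\frac{n-1}{n+1}\,\frac{s_ns_{n+1}}{\tau_n}-\Big(\frac1{\tau_n}-\frac1{\tau_{n+1}}\Big)H.$$
By Lemma 1(iv), $-H\le\langle\overrightarrow{uw},\overrightarrow{ww'}\rangle/(n+1)$. Multiplication by $n^2(n+1)/\lambda_{n+1}$ gives (10).

Next let $y=z(\mu)$. Since $w=J_{\lambda_n}x$, Lemma 1(iii) and (iv) give
$$\tau_nG(w,y)\ge n\langle\overrightarrow{w\hat x},\overrightarrow{wy}\rangle-\lambda_n\sigma_nd(w,y)\ge\tfrac12\big(Q_n-r(\mu)\big)-\lambda_n\sigma_nd(w,y).$$
By (8), $\mu G(y,w)\ge\frac12(r(\mu)-Q_n)$. Monotonicity now gives (11). ∎

**Lemma 6.** *Assume (5), and put $L_k^{(m)}=\sum_{2^k<n\le2^{k+1}}s_n$ for $k\ge m$. Then*
$$L_k^{(m)}\lesssim\sum_{j=m}^k2^{q(k-j)}b_j^{\theta} \tag{12}$$
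*holds with $\theta=0$, where $b_j^0=1$. If the steps are regular of order $q$, it also holds with $\theta=1$.*

*Proof.* Let $W_k=\max_{n\in I_k}\sigma_n$. Then $L_k^{(m)}\le\lambda_{2^{k+1}}W_k$, and $\sigma_{2^k}\le W_{k-1}$ for $k>m$. By (5) and induction on $k$, it suffices to prove
$$W_k-\sigma_{2^k}\lesssim b_k^\theta/\lambda_{2^k}. \tag{13}$$

The bracket in (10) is at most $2s_{n+1}$. Thus $\sigma_{n+1}\le\sigma_n+2n(\tau_n^{-1}-\tau_{n+1}^{-1})$. Summing over the block gives $W_k-\sigma_{2^k}\le4/\lambda_{2^k}$, which is (13) for $\theta=0$.

Now assume (6). The bracket in (10) equals $\frac12(Q_{n+1}-Q_n-s_{n+1}^2)$, so
$$\sigma_{n+1}^2\le\sigma_n^2+\omega_n(Q_{n+1}-Q_n). \tag{14}$$
Apply (11) with $\mu=2\tau_n$ and with $\mu=\tau_n/2$, and use Lemma 4(i). This gives
$$|Q_n-r(\mu_k)|\lesssim b_k^2+\lambda_{2^k}W_kb_k\qquad(n\in I_k). \tag{15}$$
By (6), $\omega_n=\lambda_{n+1}^{-2}\big(q+1+O(1/n)\big)$. The sequence $\lambda_{n+1}^{-2}$ is monotone, and $\sum_{n\in I_k}1/n\le2$. Hence the maximum and the total variation of $\omega_n$ on $I_k$ are both $\lesssim\lambda_{2^k}^{-2}$.

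In (14), replace $Q_n$ by $Q_n-r(\mu_k)$ and sum by parts from $2^k$ to an index at which $W_k$ is attained. With $\beta=b_k/\lambda_{2^k}$, (15) yields
$$W_k^2\le\sigma_{2^k}^2+c\beta^2+c\beta W_k,$$
where $c$ depends only on the steps. It follows that $W_k\le\sigma_{2^k}+(c+\sqrt c)\beta$, which is (13) for $\theta=1$. ∎

**Theorem 3.** *Let $0<\varepsilon\le1$. Under (5), $\mathcal N(\varepsilon)\lesssim\varepsilon^{-\max\{3,q+1\}}$. If the steps are regular of order $q$, then $\mathcal N(\varepsilon)\lesssim\varepsilon^{-\max\{2,q+1\}}$.*

*Proof.* By Lemma 3, it suffices to bound the size of a system of $\varepsilon$-fluctuations of $v$. By Lemma 4(iii), it has $\lesssim\varepsilon^{-2}$ long pairs.

For $j\le k$, call $(j,k)$ *active* if $2^{k-j}<8c_0b_j/\varepsilon$. If $(k,k)$ is not active, Lemma 4(i) shows that $I_k$ contains no pair of the system.

Otherwise, let $m\ge0$ be least such that $(j,k)$ is active for all $m\le j\le k$. Then $d(v_n,v_n^{(m)})\le\varepsilon/4$ on $I_k$. This is trivial for $m=0$, and for $m\ge1$ it follows from Lemma 4(ii) because $(m-1,k)$ is not active. Consequently $I_k$ contains at most $2L_k^{(m)}/\varepsilon$ pairs of the system.

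Put $\bar q=\max\{q,2-\theta\}\ge1$. By (12), the number of short pairs is at most a constant times
$$\frac1\varepsilon\sum_jb_j^\theta\sum_{k:\,(j,k)\text{ active}}2^{\bar q(k-j)}\lesssim\varepsilon^{-1-\bar q}\sum_jb_j^{\theta+\bar q}\lesssim\varepsilon^{-1-\bar q}.$$
The last step uses (9) and $\theta+\bar q\ge2$. Since $1+\bar q=\max\{q+1,3-\theta\}$, both claims follow. ∎

### 4.2. Minimization Problems

For $F\equiv0$, a discrete form of the smoothing effect of gradient flows removes $q$ from the exponent.

**Theorem 4.** *If $F\equiv0$ and the steps are doubling, then $\mathrm{Var}(\{x_n\})$ is bounded by a constant depending only on $D$. Hence $\mathcal N_0(\varepsilon)\lesssim\varepsilon^{-2}$.*

*Proof.* By Lemma 3, we may take $x_1=u$ and bound $\mathrm{Var}(v)$. Put $s_n=d(v_{n-1},v_n)$ and $\Phi_\mu=2\mu\Psi+d^2(u,\cdot)$. By (8), $z(\mu)$ minimizes $\Phi_\mu$. For $n\ge2$ and $y\in C$, inequality (2) and Lemma 1(i), (v) give
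$$\begin{aligned}
2\tau_n(\Psi(v_n)-\Psi(y))&\le n\,d^2(x_n,y)-n\,d^2(v_n,y)-n\,d^2(x_n,v_n),\\
n\,d^2(x_n,y)&\le d^2(u,y)+(n-1)d^2(v_{n-1},y)-\tfrac n{n-1}d^2(u,x_n),\\
d^2(u,v_n)&\le\tfrac n{n-1}d^2(u,x_n)+n\,d^2(x_n,v_n).
\end{aligned}$$
Adding these, we obtain
$$\Phi_{\tau_n}(v_n)-\Phi_{\tau_n}(y)\le(n-1)d^2(v_{n-1},y)-n\,d^2(v_n,y). \tag{16}$$

Fix $k\ge1$, and put $\mu=\mu_{k-1}$ and $\bar z=z(\mu)$. For $n\ge2^{k-1}$ we have $\tau_n\ge2\mu$, and
$$h_n(y):=\frac{\Phi_{\tau_n}(y)-\Phi_{\tau_n}(\bar z)}{\tau_n-\mu}=\frac{\Phi_\mu(y)-\Phi_\mu(\bar z)}{\tau_n-\mu}+2\big(\Psi(y)-\Psi(\bar z)\big)$$
is nonincreasing in $n$. Let $H_n=h_n(v_n)$. Taking $y=v_{n-1}$ in (16) gives
$$H_n+ns_n^2/\tau_n\le H_{n-1}\qquad(n>2^{k-1}). \tag{17}$$

Next, sum (16) with $y=\bar z$ over $2^{k-1}<n\le2^k$. By Lemma 4(i), some $n$ in this range satisfies $(\tau_n-\mu)H_n\le c_0^2b_{k-1}^2$. By (17),
$$H_{2^k}\le c_0^2b_{k-1}^2/\mu.$$
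On the other hand, the minimality of $z_n$ and of $\bar z$ gives
$$\Phi_{\tau_n}(v_n)-\Phi_{\tau_n}(\bar z)\ge2\tau_n\big(\Psi(z_n)-\Psi(\bar z)\big)\ge-\frac{\tau_n}\mu\big(r(\tau_n)-r(\mu)\big).$$
Hence $H_{2^{k+1}}\ge-2(a_{k-1}^2+a_k^2)/\mu$. Since $\tau_{2^{k+1}}\le8D^2\mu$, the Cauchy–Schwarz inequality and (17) yield
$$\Big(\sum_{2^k<n\le2^{k+1}}s_n\Big)^2\le\sum_{2^k<n\le2^{k+1}}ns_n^2\le\tau_{2^{k+1}}(H_{2^k}-H_{2^{k+1}})\lesssim b_{k-1}^2+b_k^2.$$
The left side bounds the contribution of the pairs in $I_k$ to the quadratic variation, and $I_0$ contributes at most $4$. Now use (9) and Lemma 4(iii). All constants depend only on $D$. ∎

## 5. Lower Bounds

In all the examples, $X$ is a finite-dimensional Euclidean space, $x_1=u$, and $\Psi$ is nonnegative, convex and Lipschitz on $X$. The bifunction is $F(x,y)=\langle Ax,y-x\rangle$, where $A$ is affine with skew-symmetric linear part.

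Conditions (H1)–(H3) then hold, with $J_\lambda=(I+\lambda\mathcal A)^{-1}$ for the maximal monotone operator $\mathcal A=A+\partial\Psi+N_C$. Here $N_C$ is the normal cone. The coercivity condition of [1] also holds. Indeed, $F(\cdot,y)$ is affine, so $G(x,y)+\lambda^{-1}\langle y-x,x-\bar x\rangle\to-\infty$ as $|x|\to\infty$, for fixed $y,\bar x$ and $\lambda$.

We write $S_n=\lambda_1+\dots+\lambda_n$ and $S_0=0$.

**Lemma 7.** *Let $y_m,\dots,y_n\in C$, where $m\ge0$. For $m<i\le n$, choose $y_i^*\in\mathcal Ay_i$ and define the defect*
$$\eta_i=y_i-y_{i-1}-\tfrac1i(u-y_{i-1})+\lambda_iy_i^*.$$
*Then $|v_n-y_n|\le\frac mn|v_m-y_m|+\sum_{m<i\le n}|\eta_i|$, the first term being absent if $m=0$.*

*Proof.* We have $y_i=J_{\lambda_i}\big(\frac1iu+\frac{i-1}iy_{i-1}+\eta_i\big)$, and $J_{\lambda_i}$ is nonexpansive on $X$. Thus $|v_i-y_i|\le\frac{i-1}i|v_{i-1}-y_{i-1}|+|\eta_i|$. ∎

### 5.1. Minimization Problems

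Part (ii) of the next theorem uses a slowly turning spiral. Such spirals are a familiar device in counterexamples to strong convergence (compare [14, 15]), and we claim no novelty for the spiral itself. The point is that steps which are not doubling can traverse it before the anchor has had time to act.

**Theorem 5.** *(i) For all nondecreasing steps, $\mathcal N_0(\varepsilon)\gtrsim\varepsilon^{-2}$ as $\varepsilon\to0$.*

*(ii) If the steps are not doubling, then $\mathcal N_0(1/8)=\infty$.*

*Proof.* (i) The means $t_n=\frac1n\sum_{i\le n}\tau_i$ increase to infinity, and $t_n\le\tau_n$. Choose $3\le n_0<\dots<n_K$ with $t_{n_j}\ge4t_{n_{j-1}}$. On $C=\mathbb R^K$, take $u=0$, $b=K^{-1/2}$ and
$$\Psi(y)=\sum_{j=1}^K\frac b{t_{n_j}}\,|y^j-b|.$$
The minimizer has norm one. The coordinates decouple, and substitution in the recursion shows that $v_n^j=b\min\{1,t_n/t_{n_j}\}$. Hence the $j$th coordinate of $x_{n+1}=\frac n{n+1}v_n$ is at most $b/4$ for $n=n_{j-1}$ and at least $3b/4$ for $n=n_j$. Thus $\mathcal N_0\big(1/(2\sqrt K)\big)\ge K$.

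(ii) *Step 1: the times.* We claim that $\inf_nS_n/(n\lambda_n)=0$. Otherwise $n\lambda_n\le cS_n$ for some $c$ and all $n$, so $S_{n-1}\ge(1-c/n)S_n$. For $n\ge2c$, this gives $S_{2n}\le e^{2c}S_n$. Then $2n\lambda_{2n}\le ce^{2c}n\lambda_n$, and the steps would be doubling.

Fix integers $L,M\ge2$ and put $K=L^2$. By the claim, there is $N$ such that $l=\lceil S_N/\lambda_N\rceil$ satisfies $lM^K\le N$. Set $n_0=0$ and
$$n_j=N+(M^{j-1}-1)l,\qquad\Delta_j=S_{n_j}-S_{n_{j-1}}\qquad(1\le j\le K).$$
As the steps are nondecreasing, $S_{n_j}\le M^{j-1}l\lambda_{n_j}$. Therefore
$$\Delta_{j+1}\ge(M-1)S_{n_j}\quad(j<K),\qquad n_K-N\le N/M. \tag{18}$$

*Step 2: the function.* The Gaussian kernel is positive definite, so there are $\xi_0,\dots,\xi_K\in\mathbb R^{K+1}$ with $\langle\xi_i,\xi_j\rangle=e^{-(i-j)^2/K}$. Put $p_j=\frac12e^{-j/K}\xi_j$. For $0\le i\le K-j$,
$$\langle p_{j-1}-p_j,\xi_{j+i}\rangle=\tfrac12e^{-(j-1)/K}\big(e^{-(i+1)^2/K}-e^{-(i^2+1)/K}\big)\le0,$$
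with equality for $i=0$. Hence the $1$-Lipschitz convex function
$$f_j(y)=\max\{0,\langle p_{j-1}-p_j,y\rangle\}$$
vanishes at $p_j,\dots,p_K$. It has the subgradient $p_{j-1}-p_j$ at every point of $[p_{j-1},p_j]$. Moreover,
$$|p_1-p_0|\le1/L,\qquad|p_{j+L}-p_j|\ge|p_j|\sqrt{1-e^{-2}}>1/6. \tag{19}$$
Take $C=\mathbb R^{K+1}$, $u=p_0$ and $\Psi=\sum_{j=1}^Kf_j/\Delta_j$. The point $p_K$ is a minimizer, and $|u-p_K|\le1$.

*Step 3: the iterates.* For $n_{j-1}\le n\le n_j$, let
$$y_n=p_{j-1}+\frac{S_n-S_{n_{j-1}}}{\Delta_j}\,(p_j-p_{j-1}).$$
For $n_{j-1}<n\le n_j$, form $y_n^*$ from the subgradient $0$ of $f_i$ if $i<j$, the subgradient $p_{j-1}-p_j$ of $f_j$, and any subgradient of $f_i$ if $i>j$. The terms of the defect $\eta_n$ are estimated as follows.

- The term coming from $f_j$ cancels $y_n-y_{n-1}$.
- By (18), the terms with $i>j$ contribute at most $\sum_{j<i}\Delta_j/\Delta_i\le K^2/(M-1)$ to $\sum_n|\eta_n|$.
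- Since $S_n/S_N\le n/N$ for $n\le N$, the terms $|u-y_{n-1}|/n$ with $n\le N$ sum to at most $|p_1-p_0|$. Those with $N<n\le n_K$ sum to at most $1/M$.

Also $|x_{n+1}-v_n|\le2/M$ for $n\ge N$. Lemma 7 now gives
$$|x_{n_j+1}-p_j|\le\frac1L+\frac3M+\frac{K^2}{M-1}\qquad(1\le j\le K).$$
For $L\ge100$ and $M$ large, this is below $1/48$. By (19), the indices $j=L,2L,\dots,L^2$ produce $L-1$ fluctuations of size at least $1/8$. Since $L$ is arbitrary, (ii) follows. ∎

### 5.2. Steps of Polynomial Growth

**Theorem 6.** *If $\lambda_n\asymp n^q$ with $q>0$, then $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-(q+1)}$ as $\varepsilon\to0$. Problems in the plane with $\Psi\equiv0$ suffice.*

*Proof.* Fix an integer $\kappa\ge2$ such that $\lambda_{\kappa n}\ge2\lambda_n$ for all $n$. Let $M\ge\kappa$ and $N$ be integers, and put $\vartheta=\pi/S_{\kappa N}$. Take $C=X=\mathbb C$, $Ax=i\vartheta x$, $\Psi\equiv0$ and $u=1$. The solution is $p=0$. With $\Pi_n=\prod_{j\le n}(1+i\vartheta\lambda_j)$ and $\Pi_0=1$, the recursion gives
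$$v_n=\frac1{n\Pi_n}\sum_{j=0}^{n-1}\Pi_j.$$

Let $\varphi$ be the piecewise linear function with $\varphi(n)=\vartheta S_n$. Keep $M$ fixed and let $N\to\infty$. Uniformly for $n\le MN$, we have $\vartheta\lambda_n=O(1/N)$ and hence $\Pi_n=e^{i\varphi(n)}+o(1)$. So, uniformly for real $t\in[N,MN]$,
$$x_{\lfloor t\rfloor+1}=\frac{e^{-i\varphi(t)}}t\int_0^te^{i\varphi(s)}ds+o(1)=\frac{e^{-i\varphi(t)}}t\int_0^{\varphi(t)}e^{is}k(s)\,ds+o(1), \tag{20}$$
where $k=(\varphi^{-1})'$ is positive and nonincreasing.

We have $k\ge1/(\vartheta\lambda_N)$ on $(0,\varphi(N))$ and $k\le1/(2\vartheta\lambda_N)$ on $(\pi,\infty)$. By the alternating series estimate, for every integer $l\ge1$,
$$\int_0^{l\pi}k(s)\sin s\,ds\ge\int_0^\pi\big(k(s)-k(s+\pi)\big)\sin s\,ds\ge\frac{1-\cos\varphi(N)}{2\vartheta\lambda_N}\ge cN.$$
Here $c>0$ depends only on the steps, because $S_n\asymp n^{q+1}$. Put $t_l=\varphi^{-1}(l\pi)\ge\kappa N$. Whenever $t_l\le MN$, (20) gives
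$$(-1)^l\operatorname{Im}x_{\lfloor t_l\rfloor+1}\ge cN/t_l-o(1)\ge c/M-o(1). \tag{21}$$
There are $\lfloor S_{MN}/S_{\kappa N}\rfloor\gtrsim M^{q+1}$ such $l$. Taking $N$ large, we get $\mathcal N(c/M)\gtrsim M^{q+1}$ for all large $M$. ∎

### 5.3. Staircase Steps

The last example uses both $F$ and $\Psi$. The anchor presses the iterates against a wall. A jump of the steps lifts them off the wall for a short time, and this starts a rotation of radius of order $b$ that makes at least a constant times $1/b$ turns. The episode adds only $O(b^2)$ to the squared distance from the anchor to the solution, so it can be repeated $b^{-2}$ times.

**Theorem 7.** *If $\lambda_n=2^{q\lfloor\log_2n\rfloor}$ with $q>0$, then $\mathcal N(\varepsilon)\gtrsim\varepsilon^{-3}$ as $\varepsilon\to0$.*

*Proof.* Put $\gamma=\min\{2^q-1,1/2\}$. If $N$ is a power of two, then
$$(1+\gamma)\tau_n\le\tau_N\quad(n<N),\qquad\lambda_n/\tau_N=1/N\quad(N\le n<2N). \tag{22}$$

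*Step 1: a model curve.* For $\kappa\ge0$ and $(h,g,w)\in\mathbb R\times\mathbb R\times\mathbb C$, let
$$\ell(g,w)=g+\kappa\operatorname{Re}w,\qquad V(h,g,w)=\big(1+\gamma-\ell(g,w),\ h,\ iw+\kappa h\big),\qquad \mathbf e=(1,0,0).$$
The linear part of $V$ is skew-symmetric. Let $\zeta=(h,g,w)$ solve $\dot\zeta=V(\zeta)-\mathbf e$ with $\zeta(0)=0$.

For $\kappa=0$ the solution is $(\gamma\sin s,\gamma(1-\cos s),0)$, and it depends continuously on $\kappa$ in $C^1[0,4]$. As $\kappa\downarrow0$, the first positive zero $s_*$ of $h$ therefore tends to $\pi$, while $g(s_*)\to2\gamma$ and
$$\frac{w(s_*)}\kappa=\int_0^{s_*}e^{i(s_*-s)}h(s)\,ds\longrightarrow\frac{i\pi\gamma}2\neq0.$$
For $s>s_*$, redefine $\zeta(s)=\big(0,\,g(s_*),\,e^{i(s-s_*)}w(s_*)\big)$.

Fix $\kappa>0$ so small that $\rho:=|w(s_*)|>0$, that $\ell\le5\gamma/2\le1+\gamma$ along the whole curve, and that $\ell\ge3\gamma/2$ for $s\ge s_*$. Then $h\ge0$ along the curve, and
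$$\dot\zeta=V(\zeta)-f(s)\mathbf e,\qquad f=1\text{ on }[0,s_*],\qquad0\le f\le1-\gamma/2\text{ on }(s_*,\infty). \tag{23}$$
At $s_*$ we use the left derivative. The curve is bounded and Lipschitz, and its second derivative is bounded on each side of $s_*$.

*Step 2: the problem.* Let $K\ge1$ and $b=K^{-1/2}$. Let $M$ be a large power of two, and put $m_j=M^{2j-1}$ and $N_j=M^{2j}$. Write the points of $X=\mathbb R\times(\mathbb R\times\mathbb C)^K$ as $y=(h,g_1,w_1,\dots,g_K,w_K)$, and let $\mathbf e$ also denote the unit vector of the coordinate $h$. Let $V_j(y)$ be the vector $V(h/b,g_j/b,w_j/b)$, placed in the coordinates $(h,g_j,w_j)$. Define
$$u=-\mathbf e,\qquad C=\{y:\ell(g_j,w_j)\le(1+\gamma)b\text{ for all }j\},$$
$$A=-\sum_{j=1}^K\frac{V_j}{\tau_{N_j}},\qquad\Psi(y)=\frac{\max\{-h,0\}}{\lambda_1}+\sum_{j=1}^K\frac{2\,|g_j-(1+\gamma)b|}{\tau_{m_{j+1}}}.$$
Let $p$ be the point with $h=0$ and $(g_j,w_j)=((1+\gamma)b,0)$ for all $j$. Then $Ap=0$ and $\Psi(p)=0$, so $p$ is a solution. Also $u\in C$ and $|u-p|\le2$. The data thus become admissible on halving the metric, as explained after Definition 3. We work with the unscaled metric.

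*Step 3: a comparison sequence.* Fix $j$ and write $N=N_j$. Let $\delta\in(0,\gamma/2]$ be a constant to be chosen. For $m_j\le n\le(1+\delta)N$, put $s_n=\max\{0,n-N+1\}/(bN)$ and define $y_n\in C$ by
$$(h,g_j,w_j)=b\,\zeta(s_n),\qquad(g_k,w_k)=\begin{cases}((1+\gamma)b,0),&k<j,\\(0,0),&k>j.\end{cases}$$
For $n>m_j$ we choose $y_n^*\in\mathcal Ay_n$ term by term and estimate the defects. Below, $o(1)$ refers to $M\to\infty$ with $K$ fixed.

*Terms with $k<j$.* The $k$th constraint is active, and $V_k(y_n)$ is $h/b\ge0$ times its gradient. A normal vector therefore cancels $-V_k(y_n)/\tau_{N_k}$. In the coordinate $g_k$, choose the subgradient $-(1+\gamma)b/\tau_n$, which is allowed because $n\ge m_{k+1}$. The defect then vanishes in the coordinates $(g_k,w_k)$, and these terms contribute nothing elsewhere.

*Weak terms.* Consider the fields $V_k(y_n)/\tau_{N_k}$ with $k>j$, and arbitrary subgradients of the terms of $\Psi$ in $g_k$ with $k\ge j$. Their total norm is $\lesssim K/\tau_{MN}$. They contribute $\lesssim K\tau_{2N}/\tau_{MN}\le2K/M=o(1)$ to $\sum|\eta_n|$.

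*Remaining terms.* These are $-V_j(y_n)/\tau_N$ and a subgradient $-\beta_n\mathbf e$ of the first term of $\Psi$. We may always take $\beta_n=0$, and we may take any $\beta_n\in[0,1/\lambda_1]$ when $h=0$.

For $n<N$, take $\beta_n=1/\tau_n-(1+\gamma)/\tau_N$. This is allowed by (22), and the remaining defect is zero.

For $n\ge N$, (22) and (23) show that the remaining defect, in the coordinates $(h,g_j,w_j)$, is
$$\Big[b\big(\zeta(s_n)-\zeta(s_{n-1})\big)-\frac{\dot\zeta(s_n)}N\Big]+\frac bn\zeta(s_{n-1})+\Big[\frac1n-\frac{f(s_n)}N-\lambda_n\beta_n\Big]\mathbf e.$$

- The first bracket is $O(1/(bN^2))$, except in at most one step, which crosses $s_*$ and where it is $O(1/N)$. Its total contribution is $o(1)$.
- The middle term is $O(b/N)$.
- If $s_n\le s_*$, take $\beta_n=0$. The last bracket then has modulus at most $(n-N)/N^2\le s_*b/N$.
- If $s_n>s_*$, then $h=0$. Since $n\le(1+\gamma/2)N$, (23) gives $0\le1/n-f(s_n)/N\le1/n$. So an allowed $\beta_n$ makes the last bracket vanish.

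There are at most $\delta N+1$ steps with $n\ge N$. Also $m_j/N=1/M$ and $|v_{m_j}-y_{m_j}|\le4$. Since $|x_{n+1}-v_n|=O(1/n)$, Lemma 7 yields
$$|x_{n+1}-y_n|\le c_1\delta b+o(1)\qquad\big(N\le n\le(1+\delta)N\big), \tag{24}$$
where $c_1$ depends only on $q$. Fix $\delta$, depending only on $q$, so that $c_1\delta\le\rho/4$.

*Step 4: counting.* Once $s_n>s_*$, the coordinate $w_j$ of $y_n$ moves on a circle of radius $\rho b$. It moves in angular steps $o(1)$ through a total angle $\delta/b-s_*+o(1)$. By (24), for large $M$ each half-turn gives a fluctuation of $\{x_n\}$ of size at least $\rho b$.

For small $b$, there are thus at least $\delta/(2\pi b)$ such fluctuations in each of the $K=b^{-2}$ disjoint windows $[N_j,(1+\delta)N_j]$. After halving the metric, we obtain
$$\mathcal N(\rho b/2)\ge\frac{\delta}{2\pi}\,b^{-3}$$
for all large $K$. Since $\mathcal N$ is nonincreasing, the theorem follows. ∎

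*Proof of Theorem 2.* Note that $\mathcal N\ge\mathcal N_0$. Part (i) is Theorem 5(ii). Part (ii) follows from Theorems 3, 4 and 5(i). Part (iii) follows from Theorems 3, 5(i) and 6. The steps in (iv) satisfy $2^{-q}n^q\le\lambda_n\le n^q$, so (iv) follows from Theorems 3, 6 and 7. ∎

The case $q=1$ covers the parameters of the experiments in [1].

**Corollary 1.** *Let $\alpha_n=1/(n+1)$ and $\varepsilon\to0$.*

*(i) For $\lambda_n=n+1$, we have $\mathcal N(\varepsilon)\asymp\mathcal N_0(\varepsilon)\asymp\varepsilon^{-2}$. The quadratic variation of $\{x_n\}$ is uniformly bounded over admissible MPs, but not over admissible MEPs, even in the plane.*

*(ii) For $\lambda_n=2^{\lfloor\log_2n\rfloor}$, we have $\mathcal N_0(\varepsilon)\asymp\varepsilon^{-2}$ and $\mathcal N(\varepsilon)\asymp\varepsilon^{-3}$.*

*Proof.* In view of Theorems 2 and 4, only the unboundedness in (i) remains. For $q=1$, the times in (21) satisfy $t_l\lesssim N\sqrt l$. For large $N$, the example of Theorem 6 therefore has $\mathrm{Var}(\{x_n\})\gtrsim\sum_{l\le c'M^2}1/l$, where $c'>0$ is a constant. This tends to infinity with $M$. ∎

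**Remark 1.** The examples of Theorems 5 and 7 have unbounded dimension. We make no claim that the corresponding lower bounds persist in a fixed dimension. Other weights and nonmonotone steps are not treated here.

## References

[1] C. Izuchukwu, K. O. Aremu, O. K. Oyewole, O. T. Mewomo, and S. H. Khan, "On mixed equilibrium problems in Hadamard spaces," *Journal of Mathematics*, vol. 2019, Article ID 3210649, 2019.

[2] S. Kamimura and W. Takahashi, "Approximating solutions of maximal monotone operators in Hilbert spaces," *Journal of Approximation Theory*, vol. 106, pp. 226–240, 2000.

[3] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[4] P. Pinto, "A rate of metastability for the Halpern type proximal point algorithm," arXiv:1912.12468.

[5] L. Leuştean and P. Pinto, "Quantitative results on a Halpern-type proximal point algorithm," arXiv:2001.10040.

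[6] A. Sipoş, "Abstract strongly convergent variants of the proximal point algorithm," arXiv:2108.13994.

[7] N. Dumitru and L. Leuştean, "Rates of metastability for a generalization of the Halpern iteration," arXiv:2611.27798.

[8] U. Kohlenbach and P. Safarik, "Fluctuations, effective learnability and metastability in analysis," *Annals of Pure and Applied Logic*, vol. 165, pp. 266–304, 2014.

[9] J. Avigad and J. Rute, "Oscillation and the mean ergodic theorem for uniformly convex Banach spaces," *Ergodic Theory and Dynamical Systems*, vol. 35, pp. 1009–1027, 2015.

[10] R. L. Jones, I. V. Ostrovskii, and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 16, pp. 267–305, 1996.

[11] I. D. Berg and I. G. Nikolaev, "Quasilinearization and curvature of Aleksandrov spaces," *Geometriae Dedicata*, vol. 133, pp. 195–218, 2008.

[12] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

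[13] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[14] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[15] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.
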